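\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\fvs}{fvs}
\DeclareMathOperator{\mv}{mv}
\DeclareMathOperator{\val}{val}

\title{Memory-Optimal Convolution Without Transposes:\\ How Much Data an Expanding Layer Must Move}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-place convolution has so far forced a choice. The herringbone traversal of Gural and Murmann minimizes activation memory but repeatedly transposes its data. Right In-Place (RiP) convolution, due to Busoye et al., moves nothing but can waste several input rows. We study how much data must move to close this gap. We fix a layer, store its padding, require row-major input and output, and let the $H\times W$ output grid grow. For every expanding layer ($C_{out}>s_hs_wC_{in}$), with any kernel, stride and dilation, we prove two results. RiP's workspace is exactly optimal among direct executions that move nothing. The exact minimum workspace over all traversals is attained with $O(W/\log W)$ scalar moves, a vanishing fraction of one row. At unit stride we determine the trade-off between these endpoints up to constant factors. An explicit share of RiP's excess can be removed with $\Theta(1)$ moves. Any larger fixed share costs $\Theta(W^{\gamma}/\log W)$ moves, where $\gamma\in(0,1]$ is the growth exponent of a set of expansions in base $\lambda=C_{out}/(s_wC_{in})$. At minimum memory and kernel height $k_h\ge2$, the exponent is $\min(1,\log k_h/\log\lambda)$. This formula also holds for strided layers whose channel ratio exceeds an explicit threshold.
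\end{abstract}

\section{Introduction}

A convolutional network runs on a microcontroller only if its activations fit in SRAM. Overwriting a layer's input with its output can nearly halve that requirement, but it raises two separate problems. The first is counting: in which order should output pixels be produced so that few scalars are live at once? The second is addressing: the cells that become free are rarely the cells in which the next output belongs.

Gural and Murmann~\cite{gm} solve the counting problem for square kernels at unit stride. Their \emph{herringbone} traversal handles addressing by transposing the data whenever it turns, which about doubles inference time~\cite{gm,rip}. Busoye, Busoye and Eigbe~\cite{rip} start from addressing. Their RiP layout writes each output directly to its final row-major position, and they find the smallest safe workspace for the raster order. It matches their generalized herringbone on 58 of 84 measured layers. On each of the others the output is larger than the input, and RiP uses up to 17\% more memory.

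It was not known whether this loss is inherent. Another order might avoid it without moving anything. At the other extreme, optimal memory might require rearranging the whole tensor. We show that neither is true. Some data must move, but asymptotically less than one row, and the amount is governed by the periodic orbits of the map $z\mapsto\lambda z \bmod 1$.

\paragraph{Contributions.} We work with direct convolution and stored padding, as specified in Section~\ref{sec:model}. For a fixed expanding layer and large $H,W$, we prove the following.
\begin{enumerate}
\item No order or placement improves on RiP without moving data (Theorem~\ref{thm:rip}).
\item The exact minimum workspace is attained with $O(W/\log W)$ moves, for every kernel, stride and dilation (Theorem~\ref{thm:upper}). All but $O(1)$ output rows use RiP's loop unchanged.
\item At unit stride, we give matching upper and lower bounds on the moves needed to recover any fixed share of RiP's excess (Theorem~\ref{thm:trade}).
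\item For $k_h\ge2$, minimum memory costs $\Theta(W^{\min(1,\log_\lambda k_h)}/\log W)$ moves at unit stride, and at any stride if $\lambda>2s_h-1+d_h(k_h-1)$ (Theorem~\ref{thm:opt}).
\end{enumerate}
For example, on a $3\times3$ layer that doubles the channel count, RiP exceeds the optimum by about two input rows. Recovering half a row takes $\Theta(1)$ moves. Recovering two thirds of a row takes $\Theta(W^{0.694\ldots}/\log W)$. Recovering one row takes $\Theta(W/\log W)$, and so does recovering everything.

\section{Related Work}

\paragraph{Spatial in-place convolution.}
Jokic et al.~\cite{jokic} and Blacker et al.~\cite{blacker} compute how far input and output buffers may overlap under a given loop order. RiP~\cite{rip} gives the exact raster-order value for general parameters. These works do not optimize over orders. Gural and Murmann~\cite{gm} do, but their optimality theorem concerns only the number of live scalars. We know of no earlier lower bound on the movement that memory-optimal convolution requires. Table~\ref{tab:related} compares the approaches.

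\begin{table}[ht]
\centering\small
\caption{Row-major execution of a fixed expanding layer. $M^*$ is the minimum workspace.}
\label{tab:related}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Workspace & Data movement & Restrictions\\
\midrule
Herringbone~\cite{gm} & $M^*$ & a transpose at each turn & odd square kernel, $s=d=1$\\
RiP~\cite{rip} & $M^*+O(W)$ & none & none\\
Theorem~\ref{thm:upper} & $M^*$ & $O(W/\log W)$ scalars & large $H,W$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Other in-place algorithms.}
Burns and Long~\cite{burns} use a conflict digraph and its feedback vertex sets to apply file updates in place. We use the same kind of graph. Shibata~\cite{shibata} minimizes writes for simultaneous copies within an array. Unwritten output cells are a standard source of scratch space, for example in polynomial multiplication~\cite{ggr}. In our setting they must be borrowed without raising the peak by even one cell. Cross-layer fusion~\cite{msf} changes which tensors are stored and lies outside our model.

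\paragraph{Decycling and expanding maps.}
Mykkeltveit~\cite{myk} found the minimum feedback vertex sets of de Bruijn graphs, which have order $n/\log n$ on $n$ vertices over a fixed alphabet. Our graphs are perturbed relatives of these, with a rational base and a hole. To break their cycles we adapt the minimizer technique~\cite{winnow,roberts}, whose link to hitting sets is developed in~\cite{zheng}. Our word counts follow the classical treatment of non-integer bases~\cite{renyi,parry}. The exponent $\gamma$ is a dimension function of the kind studied for expanding maps with a hole~\cite{urb,kalle}. We prove all the facts that we use.

\section{Moves and Conflicts}

\subsection{Workspace Layout and Executions}
\label{sec:model}

Fix a kernel size $k_h\times k_w$, strides $s_h,s_w$, dilations $d_h,d_w$, and channel counts $C_{in},C_{out}$. The output grid is $H\times W$. The stored input includes any padding and ends where the last window ends, so it has
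\[
H_p=s_h(H-1)+d_h(k_h-1)+1 \text{ rows},\qquad W_p=s_w(W-1)+d_w(k_w-1)+1\text{ columns}.
\]
Output pixel $(r,c)$ reads all channels of the \emph{taps} $(s_hr+d_hi,\,s_wc+d_wj)$, for $0\le i<k_h$ and $0\le j<k_w$. Write
\[
N_{in}=H_pW_pC_{in},\qquad N_{out}=HWC_{out},\qquad \lambda=\frac{C_{out}}{s_wC_{in}} .
\]
The layer is \emph{expanding} if $\lambda>s_h$. Implied constants may depend on the layer, but not on $H$, $W$ or the placement defined next. From Section~\ref{sec:core} on, $H$ and $W$ exceed such a constant. An expanding layer then has $N_{out}-N_{in}=\Omega(HW)$.

A \emph{placement} assigns the output to cells $[0,N_{out})$ and the input to cells $[\Delta,\Delta+N_{in})$, both row-major with channels innermost. These cells are the \emph{homes} of the scalars and pixels. The workspace is an interval of $M$ cells containing both tensors. In the \emph{RiP placement} it is $[0,M)$, and $\Delta=M-N_{in}$.

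\begin{definition}[Execution]
An execution starts with the input at home and ends with the output at home. Each step either computes a new output pixel and writes its $C_{out}$ scalars to free cells, or \emph{moves} one live scalar to a free cell. An input scalar is live until all pixels that read it have been written. An output scalar is live once written. A cell is free if it holds no live scalar.
\end{definition}

Taps thus stay live while their reader is written. This is the convention $\sigma=C_{out}$ under which~\cite{rip} compares RiP with herringbone. The schedule is fixed offline and, like the weights, is not charged to the workspace. The arithmetic is untouched, so all executions give identical outputs.

Let $M^*$ be the smallest workspace that admits an execution. For $M\ge M^*$, let $\mv(M)$ be the fewest moves over all placements and executions.

Reversing all addresses rotates both images by $180^\circ$ and reverses their channels. This preserves the dependencies and replaces $\Delta$ by $N_{out}-N_{in}-\Delta$. When $N_{out}\ge N_{in}$ we may therefore assume
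\begin{equation}\label{eq:mirror}
\Delta\ge (N_{out}-N_{in})/2\ge0,\qquad\text{and hence}\qquad \Delta+N_{in}\le M .
\end{equation}
The RiP placement satisfies this.

\subsection{RiP Is Optimal Without Moves}

\begin{definition}[Conflict graph]
The conflict graph $G$ of a placement has the output pixels as vertices. It has an arc $q\to p$ if the home of $p$ meets the home of a tap of $q$. Loops count as cycles. We write $\fvs(G)$ for the smallest size of a feedback vertex set, that is, a set of vertices meeting every directed cycle.
\end{definition}

\begin{lemma}[Cycles force moves]\label{lem:fvs}
Every execution makes at least $\fvs(G)$ moves.
\end{lemma}

\begin{proof}
Let $F$ consist of the output pixels whose home contains the home of some moved scalar, input or output. Then $|F|$ is at most the number of moves. Suppose $q\to p$ and $p\notin F$, and take a cell that witnesses the arc. Its input scalar stays there while live, and its output scalar is written there directly. So $q$ is computed strictly before $p$. Hence $G-F$ is acyclic.
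\end{proof}

Identify pixel $(r,c)$ with $q=rW+c$. For every integer $q=rW+c$ with $0\le c<W$, inside the grid or not, put
\[
\phi(q)=s_hW_pr+s_wc,\qquad
\tau_i(q)=\Big\lfloor\frac{\Delta+C_{in}(\phi(q)+d_hiW_p)}{C_{out}}\Big\rfloor\quad(0\le i<k_h).
\]
The first scalar of tap $(i,0)$ of $q$ lies in the home of $\tau_i(q)$. So $q\to\tau_i(q)$ is an arc whenever both ends are in the grid. Each $\tau_i$ is nondecreasing. Every arc $q\to p$ has $p\ge\tau_0(q)$ and
\begin{equation}\label{eq:arc}
p=\tau_i(q)+O(1)\quad\text{for some }i.
\end{equation}
In this notation the workspace of RiP~\cite{rip} is
\begin{equation}\label{eq:rip}
M_{\rm RiP}=N_{in}+\Delta^*,\qquad \Delta^*=\max_{0\le q<HW}\big[(q+1)C_{out}-C_{in}\phi(q)\big].
\end{equation}

\begin{theorem}[Move-free optimum]\label{thm:rip}
If $N_{out}\ge N_{in}$, an execution without moves exists if and only if $M\ge M_{\rm RiP}$.
\end{theorem}

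\begin{proof}
\emph{Safety.} If $\Delta\ge\Delta^*$, then $\tau_0(q)>q$ on the whole grid. All arcs point forward, so the raster order needs no moves.

\emph{Tightness.} If $M<M_{\rm RiP}$, then \eqref{eq:mirror} gives $0\le\Delta<\Delta^*$. Some pixel therefore has $\tau_0(q)\le q$. Take the first one. If $q=0$, then $\tau_0(q)\ge0=q$. Otherwise $\tau_0(q)\ge\tau_0(q-1)\ge q$. In both cases $G$ has a loop at $q$, and Lemma~\ref{lem:fvs} applies.
\end{proof}

\subsection{The Core of the Conflict Graph}
\label{sec:core}

The \emph{core} of a digraph is the set of vertices that lie on cycles.

\begin{lemma}[Nearly affine core]\label{lem:core}
Let $\lambda>1$ and $\lambda\ne s_h$. There are reals $q_*,\zeta$ with the following properties. The core of any digraph on the grid whose arcs satisfy \eqref{eq:arc} lies within $O(W)$ of $q_*$. With $z(q)=(q-\zeta)/W$ and $r_0=\lfloor q_*/W\rfloor$, all integers $q=q_*+O(W)$ and $p=\tau_i(q)+O(1)$ satisfy
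\begin{equation}\label{eq:fine}
\lambda z(p)=z(q)+\iota+O(1/W),\qquad \iota=(s_h-1)(\lfloor q/W\rfloor-r_0)+d_hi\in\mathbb Z .
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=s_hC_{in}W_p/(C_{out}W)=s_h/\lambda+O(1/W)$ and $q_*=\Delta/(C_{out}(1-\kappa))$. Since $\phi(q)=s_hW_pq/W+O(W)$, any integers satisfying \eqref{eq:arc} have
\begin{equation}\label{eq:coarse}
p-q_*=\kappa(q-q_*)+O(W).
\end{equation}
On a cycle, take the vertex farthest from $q_*$. Apply \eqref{eq:coarse} to its incoming arc if $\kappa<1$, and to its outgoing arc if $\kappa>1$. As $\kappa$ is bounded away from $1$, its distance from $q_*$ is $O(W)$.

For $q$ within $O(1)$ rows of $r_0$, the relation $W_p=s_wW+O(1)$ gives
\[
\phi(q)+d_hiW_p=r_0(s_hW_p-s_wW)+s_w(q+\iota W)+O(1).
\]
Hence $\lambda p=A+q+\iota W+O(1)$, where $A$ does not depend on $p,q,i$. Take $\zeta=A/(\lambda-1)$.
\end{proof}

\section{Optimal Memory with Less Than a Row of Moves}

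The core has $O(W)$ vertices. We first show that a vanishing fraction of them meets every cycle. We then show that clearing their homes requires no additional memory.

\subsection{Breaking the Cycles}

Write $\|x\|$ for the distance from $x$ to the nearest integer.

\begin{lemma}[Decycling]\label{lem:decycle}
Fix integers $a>b\ge1$ and $\gamma\in(0,1]$. Let the vertices $v$ of a digraph carry real coordinates $z(v)$ in an interval of length $O(1)$. Suppose that every arc $q\to p$ has $\|az(p)-bz(q)\|=O(1/W)$, and that every interval $J$ with $|J|\ge1/W$ contains the coordinates of $O((|J|W)^\gamma)$ vertices. Then the digraph has a feedback vertex set of size $O(W^\gamma/\log W)$.
\end{lemma}

\begin{proof}
Put $m=\lfloor(\gamma/4)\log_aW\rfloor$ and $n_j=a^jb^{m-j}$ for $0\le j\le m$. These are distinct integers, at most $W^{\gamma/4}$. Multiplying the arc condition by $a^jb^{m-j-1}$ gives
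\begin{equation}\label{eq:shift}
\|n_{j+1}z(p)-n_jz(q)\|\le\eta=O(W^{-3/4})\qquad(0\le j<m).
\end{equation}
Cut the circle $\mathbb R/\mathbb Z$ into $Q=\lceil\sqrt W\rceil$ equal bins with a uniformly random offset. Independently, rank the bins uniformly at random. Let $b_j(v)$ be the bin containing $n_jz(v)$. Delete $v$ if any of the following holds:
\begin{enumerate}
\item[(i)] $\|(n_j-n_{j'})z(v)\|\le1/Q$ for some $j\ne j'$;
\item[(ii)] some $n_jz(v)$ is within $\eta$ of a bin boundary;
\item[(iii)] the bins $b_0(v),\dots,b_m(v)$ are distinct, and the lowest ranked is $b_0(v)$ or $b_m(v)$.
\end{enumerate}

\emph{No cycle survives.} A surviving vertex has distinct bins by (i). If both ends of $q\to p$ survive, then \eqref{eq:shift} and (ii) give
\[
(b_0(q),\dots,b_{m-1}(q))=(b_1(p),\dots,b_m(p)).
\]
By (iii), this common list contains the lowest-ranked bin of $q$ and that of $p$, so they coincide. The index of the lowest-ranked bin therefore increases by one along every surviving arc.

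\emph{Few vertices are deleted.} Condition (i) confines $z(v)$ to $O(m^2W^{\gamma/4})$ intervals of length $2/Q$. Each holds $O(W^{\gamma/2})$ vertices, for a total of $O(m^2W^{3\gamma/4})$. Each of the $O(W^\gamma)$ vertices satisfies (ii) with probability $O(m\eta Q)=O(mW^{-1/4})$, and (iii) with probability at most $2/(m+1)$. The expected number deleted is $O(W^\gamma/\log W)$.
\end{proof}

Take $a=C_{out}$, $b=s_wC_{in}$ and $\gamma=1$, and apply the lemma to the core. By Lemma~\ref{lem:core}, every placement has
\begin{equation}\label{eq:fvs}
\fvs(G)=O(W/\log W)\qquad\text{whenever }\lambda>1\text{ and }\lambda\neq s_h .
\end{equation}

\subsection{The Minimum Workspace}

A side buffer for the displaced inputs would exceed $M^*$. Instead, we postpone some output pixels whose homes have room for both their own taps and the displaced inputs.

\begin{theorem}[Optimal memory with few moves]\label{thm:upper}
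Fix a layer, let $H,W$ be large, and let $M\ge M^*$.
\begin{enumerate}
\item[(a)] If the layer is expanding, then $M^*=N_{out}+O(1)$, and every placement has an execution with $O(\fvs(G))=O(W/\log W)$ moves.
\item[(b)] Suppose every stored input is read, and either $\lambda<s_h$ or $\lambda=s_h=1$. Then $M^*=N_{in}+C_{out}$, and the RiP placement has an execution with $O(W/\log W)$ moves.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For a finite $U\subset\mathbb Z^2$, let $\Gamma(U)$ be its set of taps on the unbounded grid, and put
\[
f(U)=C_{in}|\Gamma(U)|-C_{out}|U|.
\]
A \emph{seed} is a finite ordered set $P$ with $f(P)<0$. Its \emph{barrier} is the maximum of $f$ over its nonempty suffixes. Large rectangles are seeds. Every barrier is an integer of size at least $k_hk_wC_{in}-C_{out}$. So we may fix a seed $P$ of minimum barrier $B$. Both depend only on the layer, and $C_{out}+B\ge1$.

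\emph{Workspace.} When a pixel is written, let $U$ consist of it and all later pixels. At that moment $N_{out}+C_{out}+f(U)$ scalars are live. The whole grid, in any order, is a seed. Hence $M^*\ge N_{out}+C_{out}+B$. The construction below works whenever $M\ge N_{out}+C_{out}+B$, so equality holds.

\emph{Parking.} Assume \eqref{eq:mirror}, and let $F$ be a minimum feedback vertex set. Let $S$ be a union of $C_{out}|F|$ translates of $P$ with pairwise disjoint tap sets. Since $|F|=O(W)$, we can place $S$ in the first $O(1)$ output rows. Since $\Delta=\Omega(HW)$, the homes of $S$ are initially free. We have $f(S)\le-C_{out}|F|$, that is,
\[
C_{in}|\Gamma(S)|+C_{out}|F|\le C_{out}|S|.
\]
So we can move into the homes of $S$ all scalars of $\Gamma(S)$, together with all live inputs lying in the homes of $F$.

\emph{Main pass.} Deleting the arcs that enter $F$ makes $G$ acyclic. Compute the pixels outside $S$ in a topological order of the resulting graph, writing each to its home. The homes of $F$ have been cleared. For $p\notin F$, any input in the home of $p$ either was parked or has had all its readers computed. So every write is to free cells.

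\emph{Postponed pixels.} The only live inputs are now those of $\Gamma(S)$. Compute the translates one after another, each in its seed order, writing to any free cells. The remaining set $U$ is always a suffix of one translate together with some whole translates. Hence $f(U)\le B$, and there is room.

Finally, send each misplaced output scalar of $S$ home, first evicting any occupant of that cell. A free cell exists because $M>N_{out}$. Any occupant is itself a misplaced scalar of $S$, so this takes at most $2C_{out}|S|$ moves. The total is at most $3C_{out}|S|=3C_{out}^2|P|\fvs(G)$. Now apply \eqref{eq:fvs}.

(b) Writing the first pixel requires $N_{in}+C_{out}$ cells. Let $\Delta=M-N_{in}\ge C_{out}$. Because every input is read, each axis has either $s=1$, or $d=1$ and $k\ge s$. If $\lambda\le1$, then $\phi(q)\ge s_wq$ gives $\Delta^*=C_{out}$, and RiP suffices.

Otherwise $1<\lambda<s_h$. Let $F$ be as above, and compute the last $C_{out}|F|$ pixels in reverse raster order. Each frees at least $s_hs_wC_{in}>C_{out}$ cells. These cells lie in the last $O(1)$ input rows, and hence beyond $N_{out}$. Write each such pixel to $[0,C_{out})$ and then move it into the cells it has freed. At least $C_{out}|F|$ cells beyond $N_{out}$ remain free. Park there the live inputs lying in the homes of $F$, run the main pass on the remaining pixels, and move the early pixels home. This takes $O(|F|)$ moves, and \eqref{eq:fvs} applies.
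\end{proof}

Both lower bounds on $M^*$ only count live scalars. For these layers, insisting on row-major tensors therefore costs no memory at all.

\subsection{Execution and Chains of Layers}

For an expanding layer in the RiP placement, almost all of this schedule is RiP itself. Suppose $M<M_{\rm RiP}$, and let $q_1$ be the loop found in Theorem~\ref{thm:rip}. Arcs from $q<q_1$ point forward, and arcs from $q\ge q_1$ end at or after $\tau_0(q_1)=q_1$. So the main pass can begin with the raster order on $[0,q_1)\setminus S$. If $q_1$ lies in row $H-t$, then $\Delta\ge N_{out}-N_{in}$ gives
\[
C_{out}W(t-1)\le N_{out}-C_{out}(q_1+1)<N_{in}-C_{in}\phi(q_1)\le C_{in}W_p\,(s_ht+O(1)).
\]
Thus $t=O(1)$. By Lemma~\ref{lem:core} and \eqref{eq:coarse}, the set $F$ and its in-neighbors also lie in the last $O(1)$ rows. Only the first and last $O(1)$ rows need special handling, which a read-only table with $O(W)$ entries can describe. The added work is $O(W)$, against $\Theta(HW)$ for the convolution.

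\begin{corollary}[Chains]
Consider a fixed chain of layers covered by Theorem~\ref{thm:upper}, in which each output tensor is exactly the next stored input. At large enough resolution the chain runs in $\max_lM_l^*$ cells, the minimum for layer-by-layer execution, with $O(\sum_lW_l/\log W_l)$ moves.
\end{corollary}

\begin{proof}
Use the RiP placement on odd layers and its mirror image on even layers. Each layer leaves its output at the end of the workspace where the next layer expects it.
\end{proof}

\section{The Trade-Off Between Memory and Moves}

For expanding layers, Lemma~\ref{lem:fvs} and Theorem~\ref{thm:upper}(a) show that $\mv(M)$ is within a constant factor of the minimum of $\fvs(G)$ over placements. We now compute that minimum. At unit stride, \eqref{eq:fine} says that the tap rows used along a cycle spell out the positions of its vertices in base $\lambda$. The cycle exists only if all these positions precede the end of the tensor.

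\subsection{Admissible Words}

For a word $x=x_1x_2\cdots$ of nonnegative integers, put $\val(x)=\sum_jx_j\lambda^{-j}$.

\begin{definition}[Movement exponent]
For $t\in(0,1]$, a finite word is \emph{$t$-admissible} if every suffix has value less than $t$. Let $L_n(t)$ count these words of length $n$. For $\theta>0$, put
\[
\beta(t)=\lim_{n\to\infty}L_n(t)^{1/n},\qquad \gamma(\theta)=\log_\lambda\beta(\min(\theta,1)).
\]
\end{definition}

Contiguous subwords of admissible words are admissible. So $L_n$ is submultiplicative, the limit exists, and $L_n\ge\beta^n$.

Form $E_n(t)$ by taking the $t$-admissible words of length $n$ with nonzero last digit and lowering that digit by one. Then $|E_n|=L_n-L_{n-1}$. A suffix $v$ of length $j\ge1$ of a word in $E_n$ belongs to $E_j$ and satisfies
\begin{equation}\label{eq:margin}
\val(v)<t-\lambda^{-j}.
\end{equation}

\begin{lemma}[Word counts]\label{lem:words}
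Fix $t\in(0,1]$.
\begin{enumerate}
\item[(a)] Distinct $t$-admissible words of length $n$ differ in value by at least $(1-t)\lambda^{-n}$. Distinct words of $E_n$ differ in value by at least $\lambda^{-n}$.
\item[(b)] $\beta(1)=\lambda$, and $\beta(t)>1$ if and only if $t>1/\lambda$.
\item[(c)] If $t>1/\lambda$, then $L_n=\Theta(\beta^n)$, and $|E_n|=\Omega(\beta^n)$ on a set of $n$ with bounded gaps.
\item[(d)] If $t>1/\lambda$ and $t\le t'\le\min(1,t+\lambda^{-n})$, then $L_n(t')=O(\beta(t)^n)$.
\item[(e)] If $t>1/\lambda$ and $0\le m\le n$, an interval of length $O(\lambda^{-m})$ contains the values of $O(\beta^{n-m})$ words of $E_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose the words first differ at position $j$, and let $v$ be the suffix following the smaller digit. Their values differ by at least $\lambda^{-j}(1-\val(v))$. For the first claim use $\val(v)<t$. For the second use $\val(v)\le1-\lambda^{j-n}$, which follows from \eqref{eq:margin} and also holds for empty $v$.

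(b) By (a), $|E_n(1)|=O(\lambda^n)$, so $L_n(1)=O(\lambda^n)$. The first $n$ digits of the greedy expansion of any $y\in[0,1)$ form a $1$-admissible word with value in $(y-\lambda^{-n},y]$. So $L_n(1)\ge\lambda^n$. If $t\le1/\lambda$, only all-zero words are admissible. If $t>1/\lambda$, all binary words whose ones are sufficiently far apart are admissible, and there are exponentially many.

(c) By \eqref{eq:margin} and induction from the right, every concatenation of words of $E_n$ and zeros is $t$-admissible. Hence $|E_n|^j\le L_{nj}$ for all $j$, so $|E_n|\le\beta^n$ and
\[
L_n=1+\sum_{m=1}^n|E_m|=O(\beta^n).
\]
For a large enough constant $g$ we then have $L_{n+g}-L_n\ge\beta^n$. One of $E_{n+1},\dots,E_{n+g}$ therefore has at least $\beta^n/g$ elements.

(d) By \eqref{eq:margin}, the words of $E_m(t')$ are $t$-admissible for $m\le n$. So $L_n(t')\le1+\sum_{m=1}^nL_m(t)$.

(e) If $t<1$, part (a) leaves $O(1)$ possible prefixes of length $m$, each with at most $L_{n-m}$ continuations. If $t=1$, use the second claim of (a) and $\beta=\lambda$.
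\end{proof}

\subsection{Unit Stride}

Let $s_h=s_w=1$ and $\lambda=C_{out}/C_{in}>1$. The maximum in \eqref{eq:rip} is attained at the last pixel, so
\begin{equation}\label{eq:excess}
M_{\rm RiP}-N_{out}=C_{in}d_h(k_h-1)W+O(1)=x^*d_h(C_{out}-C_{in})W+O(1),\qquad x^*=\frac{k_h-1}{\lambda-1}.
\end{equation}
For square kernels, $x^*$ is the critical leg length of~\cite{gm,rip}. We measure the memory saved against RiP by a parameter $\theta$, so that $\theta=x^*$ corresponds to $M^*$.

\begin{theorem}[Memory--movement trade-off]\label{thm:trade}
Fix an expanding layer with unit stride and $k_h\ge2$, and fix $\theta\in(0,x^*]$. Let $M\ge M^*$ satisfy
\[
M=M_{\rm RiP}-\theta\,d_h(C_{out}-C_{in})W+O(1).
\]
For large $H,W$, with constants that may also depend on $\theta$ and on this $O(1)$ term,
\[
\mv(M)=\begin{cases}\Theta(1)&\text{if }\theta\le1/\lambda,\\[2pt]
\Theta\big(W^{\gamma(\theta)}/\log W\big)&\text{if }\theta>1/\lambda.\end{cases}
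\]
\end{theorem}

\begin{proof}
\emph{Coordinates.} Take any placement satisfying \eqref{eq:mirror}. By \eqref{eq:coarse}, there is a least integer $q_0$ with $\tau_0(q_0)\le q_0$. Monotonicity gives $\tau_0(q_0)=q_0$, so $q_0=q_*+O(W)$. Applying \eqref{eq:fine} to $p=q=q_0$ shows that $\zeta=q_0+O(1)$. Put $u(q)=(q-q_0)/(d_hW)$. Then
\begin{equation}\label{eq:unit}
\lambda u(p)=u(q)+i+O(1/W)\qquad\text{whenever }u(q)=O(1)\text{ and }p=\tau_i(q)+O(1).
\end{equation}
In particular, this covers all arcs within the core.

We next locate the ends of the grid. Since $q_*=\Omega(HW)$, we have $u(0)\le-1$. For the other end, combine \eqref{eq:excess} with
\begin{gather*}
\Delta+C_{in}\phi(q_0)=C_{out}q_0+O(1),\qquad N_{in}=C_{in}\big(\phi(HW)+d_h(k_h-1)W_p\big),\\
\phi(HW)-\phi(q_0)=(HW-q_0)(1+O(1/W))+O(1).
\end{gather*}
This yields
\[
(C_{out}-C_{in})(HW-q_0)(1+O(1/W))=M_{\rm RiP}-(\Delta+N_{in})+O(1).
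\]
Since $\Delta+N_{in}\le M$, with equality in the RiP placement,
\begin{equation}\label{eq:end}
u(HW)\ge\theta-O(1/W)\ \text{ always},\qquad u(HW)=\theta+O(1/W)\ \text{ in the RiP placement}.
\end{equation}

\emph{Upper bound.} Use the RiP placement. If $\theta\ge1$, then $\gamma(\theta)=1$ and \eqref{eq:fvs} suffices. So let $\theta<1$. From a core vertex $p$, follow a cycle backward forever and record the tap rows $i_1,i_2,\dots$. Iterating \eqref{eq:unit} gives
\begin{equation}\label{eq:shadow}
u(p)=\val(i_1i_2\cdots)+O(1/W).
\end{equation}
Every tail of this sequence belongs in the same way to a vertex of the cycle. By \eqref{eq:end}, all tails have value less than $\theta+A/W$ for a constant $A\ge1$.

Suppose $\theta\le1/\lambda$. A cycle whose digits are all zero has $u=O(1/W)$ throughout. Any other cycle has a vertex with $i_1\ge1$, and there $u=1/\lambda+O(1/W)$. So $O(1)$ vertices meet all cycles. At least one move is necessary by Theorem~\ref{thm:rip}, which completes this case.

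Suppose $1/\lambda<\theta<1$. Let $n$ be largest with $\lambda^{-n}\ge A/W$, and put $t'=\theta+\lambda^{-n}$. This is bounded away from $1$ for large $W$. The word $i_1\cdots i_n$ is $t'$-admissible, and by \eqref{eq:shadow} it determines $p$ up to $O(1)$ choices.

Now confine $u(p)$ to an interval of length $\lambda^{-m}$, where $0\le m\le n$. Lemma~\ref{lem:words}(a) leaves $O(1)$ choices for the first $m$ digits, and part (d) leaves $O(\beta(\theta)^{n-m})$ for the rest. The interval therefore holds $O((\lambda^{-m}W)^{\gamma(\theta)})$ core vertices. Lemma~\ref{lem:decycle}, applied with the coordinates $u$, gives $\fvs(G)=O(W^{\gamma(\theta)}/\log W)$.

\emph{A random cycle.} For the lower bound, let $\theta>1/\lambda$ and take any placement satisfying \eqref{eq:mirror}. Put $t=\min(\theta,1)$ and $\beta=\beta(t)$. The digits of a $t$-admissible word are less than
\begin{equation}\label{eq:digits}
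\lambda t=(\lambda-1)t+t\le k_h,
\end{equation}
so they are tap rows. Fix a small constant $\varepsilon>0$. By Lemma~\ref{lem:words}(c), we can choose $n$ with $|E_n|=\Omega(\beta^n)$ and $\Omega(\varepsilon W)\le\lambda^n\le\varepsilon W$.

Draw $x,x'$ independently and uniformly from $E_n$. Let $\omega$ be the infinite repetition of $x\,0\,x'\,0$, and let $y_j=\val(\omega_{j+1}\omega_{j+2}\cdots)$. The sequence $y_j$ has period $2n+2$, and $\lambda y_{j-1}=y_j+\omega_j$. By the concatenation property in the proof of Lemma~\ref{lem:words}(c), all $y_j\le t$. A tail that starts at a separating zero thus has value at most $t/\lambda$. Together with \eqref{eq:margin}, this gives, for large $n$,
\begin{equation}\label{eq:inside}
0\le y_j\le t-(1-1/\lambda)\lambda^{-n}\qquad\text{for all }j.
\end{equation}

Start at an integer $q$ with $|u(q)-y_{2n+2}|\le1/W$. Apply $\tau_{\omega_{2n+2}},\dots,\tau_{\omega_1}$ in that order, and repeat forever. By \eqref{eq:unit}, each step divides the distance to the corresponding $y_j$ by $\lambda$ and adds $O(1/W)$. The distance stays below $A'/W$, for a constant $A'$ independent of $\varepsilon$. For small $\varepsilon$, \eqref{eq:end} and \eqref{eq:inside} keep every iterate inside the grid. We obtain an infinite walk in $G$, and hence a cycle all of whose vertices are within $A'/W$ of some $y_j$.

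\emph{No vertex meets many of these cycles.} Fix a vertex $p$ and an index $j$. The $j$th tail of $\omega$ begins with $v\,0\,x''$. Here $v$ is a suffix of one of $x,x'$, whose length $l\in[0,n]$ is determined by $j$, and $x''$ is the other word. Thus
\[
y_j=\val(v)+\lambda^{-l-1}\val(x'')+O(\lambda^{-n}).
\]
Suppose $|y_j-u(p)|\le A'/W$. Then $\val(v)$ is within $O(\lambda^{-l})$ of $u(p)$, which leaves $O(1)$ candidates for $v$ by Lemma~\ref{lem:words}(a). Each has probability at most $L_{n-l}/|E_n|=O(\beta^{-l})$. Given $v$, the value of the independent word $x''$ is confined to an interval of length $O(\lambda^{l-n})$. By Lemma~\ref{lem:words}(e), this has probability $O(\beta^{l-n})$. The event therefore has probability $O(\beta^{-n})$.

Summing over the $2n+2$ indices $j$, the random cycle contains $p$ with probability $O(n\beta^{-n})$. A feedback vertex set meets it with probability one. Hence
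\[
\fvs(G)=\Omega(\beta^n/n)=\Omega\big(W^{\gamma(\theta)}/\log W\big).\qedhere
\]
\end{proof}

The example of the introduction has $\lambda=2$ and $x^*=2$, and $\theta$ counts the input rows saved. For $2/3\le\theta\le3/4$, the admissible words are exactly the binary words without two consecutive ones. So $\beta$ is the golden ratio and $\gamma=0.694\ldots$ on this whole interval.

\subsection{The Cost of Minimum Memory}

\begin{theorem}[Moves at the optimum]\label{thm:opt}
Fix an expanding layer with $k_h\ge2$. Suppose that it has unit stride, or that $\lambda>2s_h-1+d_h(k_h-1)$. Then for large $H,W$,
\[
\mv(M^*)=\Theta\Big(\frac{W^{\gamma}}{\log W}\Big),\qquad \gamma=\min\Big(1,\frac{\log k_h}{\log\lambda}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Unit stride.} Apply Theorem~\ref{thm:trade} with $\theta=x^*$. If $k_h\ge\lambda$, then $x^*\ge1$ and $\gamma(x^*)=1$. Otherwise $x^*<1$. Every finite word over $\{0,\dots,k_h-1\}$ is then $x^*$-admissible, and by \eqref{eq:digits} no other word is. So $\beta(x^*)=k_h$.

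\emph{General stride.} Write $s=s_h$, $k=k_h$ and $h=d_h(k-1)$, so that $\lambda>2s-1+h\ge k$. Take any placement satisfying \eqref{eq:mirror}, and put $\bar\tau_i=\min(\tau_i,HW-1)$. These are nondecreasing maps from the grid to itself. Since $M^*=N_{out}+O(1)$, they differ from $\tau_i$ by $O(1)$ there. Add all arcs $q\to\bar\tau_i(q)$ to $G$, and call the result $G'$. Every new arc ends at $HW-1$, so
\[
\fvs(G)\le\fvs(G')\le\fvs(G)+1.
\]
Lemma~\ref{lem:core} applies to the core $R$ of $G'$.

\emph{The core is shorter than a row.} Let $\ell$ be the diameter of $z(R)$. Let $\rho$ be the difference between the last and first row indices in $R$, so that $\ell\ge\rho-1$. Applying \eqref{eq:fine} to cycle arcs entering the two extreme vertices gives
\[
(\lambda-1)\ell\le(s-1)\rho+h+O(1/W).
\]
Hence $(\lambda-s)(\rho-1)\le s-1+h+O(1/W)$, and the hypothesis on $\lambda$ forces $\rho\le1$. It follows that $\ell\le1-c$ for a constant $c>0$.

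The \emph{trace} of a walk of length $m$ in $R$ is the list $\iota_1,\dots,\iota_m$ of its integers from \eqref{eq:fine}, last arc first. If the walk goes from $q$ to $p$, then
\[
z(p)=\sum_{j=1}^m\iota_j\lambda^{-j}+\lambda^{-m}z(q)+O(1/W).
\]
Let $n$ be largest with $\lambda^n\le\varepsilon W$, for a small constant $\varepsilon$, and let $m\le n$. Walks of length $m$ with equal traces end within $O(\lambda^{-m})$ of each other. If their traces first differ at position $j$, their endpoints are separated by at least
\begin{equation}\label{eq:sep}
\lambda^{-j}(1-\ell)-O(1/W)\ge(c/2)\lambda^{-m}.
\end{equation}

\emph{Lower bound.} Each of the $k^n$ words in the maps $\bar\tau_i$ of length $n$ composes to a nondecreasing self-map of the grid. This map has a fixed point, which gives a closed walk of length $n$. A vertex is a fixed point of at most one word. Indeed, as the endpoint it determines the trace by \eqref{eq:sep}. As the starting point it then determines the tap rows one at a time, by the formula for $\iota$. Rotating closed walks shows that each vertex lies on the walks of at most $n$ words. So $\fvs(G')\ge k^n/n=\Omega(W^\gamma/\log W)$.

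\emph{Upper bound.} Let $T_m$ count the traces of length $m\le n$. A trace whose walks all end in one row extends by a further arc in at most $k$ ways. Any other trace extends in at most $2k$ ways, and its endpoints are within $O(\lambda^{-m})$ of the single row boundary in $R$. By \eqref{eq:sep}, there are $O(1)$ such traces. Hence $T_{m+1}\le kT_m+O(1)$, and $T_m=O(k^m)$.

Every core vertex ends a walk of length $n$ in $R$, and each trace of length $n$ has $O(1)$ endpoints. Confining the endpoint to an interval of length $\lambda^{-m}$ leaves $O(1)$ choices for $\iota_1,\dots,\iota_m$ and at most $T_{n-m}$ for the rest. Such an interval therefore holds $O(k^{n-m})=O((\lambda^{-m}W)^\gamma)$ core vertices. Lemma~\ref{lem:decycle} completes the proof.
\end{proof}

Table~\ref{tab:layers} evaluates the exponent for several standard layer shapes.

\begin{table}[ht]
\centering\small
\caption{Exponents given by Theorem~\ref{thm:opt}. They describe growth with resolution and are not measured move counts.}
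\label{tab:layers}
\begin{tabular}{@{}lccccc@{}}
\toprule
Layer & $C_{in}\to C_{out}$ & Kernel & Stride & $\lambda$ & $\gamma$\\
\midrule
VGG first layer & $3\to64$ & $3\times3$ & 1 & $64/3$ & $0.359$\\
MobileNet stem & $3\to32$ & $3\times3$ & 2 & $16/3$ & $0.656$\\
First convolution of~\cite{gm} & $1\to5$ & $3\times3$ & 1 & $5$ & $0.683$\\
ResNet stem & $3\to64$ & $7\times7$ & 2 & $32/3$ & $0.822$\\
Channel doubling & $C\to2C$ & $3\times3$ & 1 & $2$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

On expanding layers with stored padding, RiP's excess memory is exactly the price of moving nothing. At large resolution it can be removed entirely by moving $O(W/\log W)$ scalars, with both tensors row-major and no transposes. At unit stride, the cost of removing any fixed share of it is now known up to constant factors.

The movement bounds are asymptotic. Their constants depend on the layer, and we have neither optimized them nor timed the schedule on hardware. The tight order remains open for strided layers with moderate channel ratio. The upper bound does not cover the balanced case $\lambda=s_h>1$, or non-expanding layers with unread inputs.

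\end{document}
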